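# Federated Minimax Optimization with Coupling-Free Communication Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known round bounds for federated nonconvex minimax optimization grow polynomially with the joint smoothness constant $\Lambda$, which includes the coupling between the two players. We show that local steps remove this dependence. Suppose that the local functions are $L$-smooth in each variable separately and that their gradients differ by at most $\delta$. For nonconvex-strongly-concave problems with condition number $\kappa=L/\mu$ and initial gap $\Delta$, the optimal number of rounds of a zero-respecting first-order method is, for small $\epsilon$,

$$\Theta\Big(\frac{\sqrt\kappa\,\Delta}{\epsilon^{2}}\,\min\Big\{\Lambda,\ L\log\frac{\delta}{\epsilon}\Big\}\Big).$$

Without local steps, $\Omega(\sqrt\kappa\Lambda\Delta/\epsilon^2)$ rounds are necessary, so the saving is unbounded. For stochastic nonconvex-PL problems, we give an algorithm with $\tilde O(\kappa\epsilon^{-2})$ rounds and a leading gradient complexity of $\tilde O(\kappa^{3/2}K^{-1}\epsilon^{-3})$ on each of $K$ clients, both independent of $\Lambda$. With exact gradients, the heterogeneity bound can be dropped if each client sends one matrix at the start.

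## 1 Introduction

Adversarial training, robust learning and AUC maximization lead to minimax problems whose data are often held by many clients. We consider

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^p} f(x,y)=\frac1K\sum_{k=1}^K f^k(x,y),\qquad f^k(x,y)=\mathbb E\,f^k(x,y;\xi^k).\tag{1}$$

The function $f$ may be nonconvex in $x$. In $y$ it is $\mu$-strongly concave (SC) or satisfies the $\mu$-Polyak-Łojasiewicz (PL) condition. We seek an approximate stationary point of $F(x)=\max_y f(x,y)$.

Huang, Wang, Li and Chen [1] asked whether the gradient and communication costs of (1) can be lowered together. Under bounded gradient heterogeneity they obtained $\tilde O(\epsilon^{-3})$ gradients and $\tilde O(\epsilon^{-2})$ rounds. Their smoothness assumption displays only two inequalities: $\nabla_xf^k$ is Lipschitz in $x$, and $\nabla_yf^k$ is Lipschitz in $y$. Their proofs, like later ones [2, 3], also apply the same constant to the variation of $\nabla_xf^k$ in $y$.

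These are different quantities. We write $L$ for the constant in the two displayed inequalities and $\Lambda$ for the joint constant. Adding a common term $\langle x,Ay\rangle$ to all clients changes neither $L$ nor the heterogeneity, but makes $\Lambda$ arbitrarily large. The earlier bounds in Table 1 all pay polynomially for this coupling.

**Table 1.** Leading orders for small $\epsilon$, with $\kappa=L/\mu$ and $\Xi=\min\{\Lambda/L,\log(\delta/\epsilon)\}$. The second and third rows are as reported in [3].

| Result | Dual geometry | Gradients per client | Rounds |
|---|---|---|---|
| AdaFGDA [1] | PL | $\mathrm{poly}(\Lambda/\mu)\,\tilde O(\epsilon^{-3})$ | $\mathrm{poly}(\Lambda/\mu)\,\tilde O(\epsilon^{-2})$ |
| FedSGDA-M [2] | PL | $O((\Lambda/\mu)^3K^{-1}\epsilon^{-3})$ | $O((\Lambda/\mu)^2\epsilon^{-2})$ |
| FESS-GDA [3] | PL | $O((\Lambda/\mu)^2K^{-1}\epsilon^{-4})$ | $O((\Lambda/\mu)\epsilon^{-2})$ |
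| FEDA (Theorem 1) | PL | $\tilde O(\kappa^{3/2}K^{-1}\epsilon^{-3})$ | $O(\kappa\,\Xi\,\epsilon^{-2})$ |
| AccFEDA (Theorem 2) | SC | exact oracle | $O(\sqrt\kappa\,\Xi\,\epsilon^{-2})$ |
| Lower bound (Theorem 3) | SC | unlimited | $\Omega(\sqrt\kappa\,\Xi\,\epsilon^{-2})$ |
| Lower bound (Theorem 3) | SC | one per round | $\Omega(\sqrt\kappa\,(\Lambda/L)\,\epsilon^{-2})$ |

This leads to the following question.

> **Must the coupling between the players be paid for in communication, or can the clients deal with it locally?**

Our contributions are as follows.

1. We propose federated envelope descent ascent (FEDA) and an accelerated version (AccFEDA). Their round complexities stay bounded as $\Lambda\to\infty$, with no assumption of Hessian similarity.
2. We prove a lower bound that matches AccFEDA up to an absolute constant. In the worst case over all couplings, the dependence on accuracy is exactly $\epsilon^{-2}\log(1/\epsilon)$ in both the SC and the PL class.
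3. We show that, on a ball and up to a small additive error, every separately smooth function is a bilinear form plus a function with logarithmic coupling. Sending this form once gives a coupling-free round bound for arbitrarily heterogeneous clients.

## 2 Related Works

### 2.1 Federated Learning Algorithms

Arjevani and Shamir [4] introduced round lower bounds that split a chain between machines. For minimization under bounded gradient heterogeneity, the known gains from local steps require the heterogeneity to be small relative to the target accuracy [5]. Much later work therefore assumes Hessian similarity [6, 7]. For quadratics, bounded gradient heterogeneity forces the Hessians to agree [7]. Lemma 1 is a quantitative counterpart of this fact for the mixed block of general functions.

### 2.2 Distributed Minimax Optimization

The closest results under our heterogeneity assumption are [1, 2, 3]. The closest methods are those for monotone problems under Hessian similarity [8, 9, 10], from which we take the idea of letting one client solve a corrected local problem. Our assumptions allow Hessian dissimilarity of order $\Lambda$. Zindari et al. [11] place the two players on different machines and save communication when the coupling is weak.

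On one machine with $\Lambda=L$, the lower bounds $\Omega(\sqrt\kappa L\Delta/\epsilon^2)$ for SC [12, 13] and $\Omega(\kappa L\Delta/\epsilon^2)$ for PL [15] are known. The latter is attained in [14]. Under mean-square smoothness, [16] proves a stochastic lower bound of order $\kappa^{3/2}\epsilon^{-3}$. Distinct block constants are studied in [17] for strongly convex-strongly concave problems.

Several of our tools are borrowed. Lemma 1 is a dimension-free, mean-square form of a classical estimate for mixed derivatives [18, 19], and Lemma 4 is related to the theory of quasi-linear maps [20]. We use the saddle envelope [21], Tseng's splitting [22], STORM [23], normalized steps [24], and a potential in the style of [14]. The acceleration follows ideas of [25, 26]. The lower bound builds on the chains of [4, 12, 13, 27].

## 3 Preliminaries

### 3.1 Notations

We write $u=(x,y)$. The Euclidean and operator norms are $\|\cdot\|$. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Put $\mathrm n(g)=g/\|g\|$ and $\mathrm n(0)=0$. The letter $C$ denotes absolute constants.

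A $C^1$ function $h$ is *separately $M$-smooth* if $\nabla_xh(\cdot,y)$ and $\nabla_yh(x,\cdot)$ are $M$-Lipschitz for all $x,y$. Let

$$G^k=(\nabla_xf^k,-\nabla_yf^k),\qquad G=\frac1K\sum_kG^k,\qquad H=G-G^1 .$$

Sample and minibatch versions are written $G^k(u;\xi)$ and $G^k(u;\mathcal B)$.

In one *round*, each client makes adaptive calls to its own oracle, and then all parties exchange arbitrary messages. As in [1], one sample may be evaluated at two points. Distinct samples are independent.

### 3.2 Some Assumptions

**Assumption 1.** Each $f^k(\cdot;\xi)$ is separately $L$-smooth. Each $\nabla f^k$ is $\Lambda$-Lipschitz, where $\Lambda\ge L$ is arbitrary.

**Assumption 2.** The maximum defining $F$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(F(x)-f(x,y))$ for all $x,y$, where $0<\mu\le L$.

**Assumption 3.** The stochastic gradients are unbiased and have variance at most $\sigma^2$ at every point.

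**Assumption 4.** For all $k,j,u$, we have $\|\nabla f^k(u)-\nabla f^j(u)\|\le\delta$.

**Assumption 5.** With $F^*=\inf F$, the initial point $u_0$ satisfies

$$(F(x_0)-F^*)+(F(x_0)-f(u_0))+\|\nabla f(u_0)\|^2/L\le\Delta .$$

Strong concavity implies Assumption 2. Either condition is imposed only on the average $f$. Throughout, $\kappa=L/\mu$ and $\epsilon^2\le L\Delta$.

### 3.3 Separate Smoothness and Envelopes

The following estimate controls both the heterogeneity and the noise without reference to $\Lambda$.

**Lemma 1.** *Let $h$ be a random separately $2L$-smooth function with $\|\nabla h(u)\|_2\le\zeta$ for every $u$. For every integer $m\ge1$ and all $u,u'$,*

$$\|\nabla h(u)-\nabla h(u')\|_2\le5Lm\|u-u'\|+3\zeta\,2^{-m}.$$

Under Assumptions 1 and 2, $F$ is $2\Lambda^2/\mu$-smooth [28, Lemma A.5]. It is also $L$-weakly convex, being a maximum of such functions. Define

$$P(z)=\min_x\{F(x)+L\|x-z\|^2\},$$

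with minimizer $\hat x(z)$. Then $\nabla P(z)=2L(z-\hat x(z))=\nabla F(\hat x(z))$. We call $z$ *$\epsilon$-stationary* if $\|\nabla P(z)\|\le\epsilon$. Corollary 1 converts this into the criterion $\|\nabla F\|\le\epsilon$ of [1].

For $c=(z,w)$, the function

$$\phi_c(x,y)=f(x,y)+L\|x-z\|^2-L\|y-w\|^2$$

is $L$-strongly convex and $L$-strongly concave. Let $J(c)=(X,Y)$ be its saddle point and $E(c)$ its saddle value. Put $\Gamma(c)=P(z)-E(c)$.

**Lemma 2.** *The map $J$ is $2$-Lipschitz. The functions $E$ and $P$ are $2L$-smooth, and $\nabla E=2L(z-X,\ Y-w)$. Moreover,*

$$0\le\Gamma\le\|\nabla_wE\|^2/\mu,\qquad\|\nabla P-\nabla_zE\|^2\le8L\Gamma,\qquad\|\nabla_wE\|^2\le4L\Gamma .$$

## 4 Coupling-Free Federated Minimax Algorithms

By Lemma 2, the envelope $E$ is jointly $2L$-smooth whatever the coupling is. We run descent ascent on $E$ and obtain its gradient by tracking $J(c)$. One client handles the strong coupling by local steps, and communication corrects only the difference $H$.

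For a length scale $s>0$, define

$$\tau=\min\Big\{2\Lambda,\ 5L\Big\lceil\log_2\Big(2+\frac{900\delta}{Ls}\Big)\Big\rceil\Big\},\qquad\nu=5L\Big\lceil\log_2\Big(2+\frac{\sigma}{Ls}\Big)\Big\rceil,\qquad\omega=\frac L{300\tau}.$$

Note that $2L\le\tau\le2\Lambda$. Apply Lemma 1 to $f-f^1$ and to $f^k(\cdot;\xi)-f^k$, and use that $H$ is $2\Lambda$-Lipschitz. With $N^k=G^k(\cdot;\xi)-G^k$, this gives

$$\|H(u)-H(u')\|\le\tau(\|u-u'\|+\omega s),\tag{2}$$

$$\|N^k(u)-N^k(u')\|_2\le\nu(\|u-u'\|+s).\tag{3}$$

The remaining parameters are

$$\gamma=\min\Big\{\frac1{20\Lambda},\frac{\omega^2\tau}{24\nu^2}\Big\},\qquad q=\Big\lceil\frac{\ln(2/\omega^2)}{\gamma\tau}\Big\rceil,\qquad\alpha=\min\Big\{1,\frac{\nu s}\sigma\Big\},$$

$$B=\Big\lceil2\cdot10^7\,\frac{\nu}{L^2}\Big(\nu+\frac\sigma{Ks}\Big)\Big\rceil,\qquad B_0=\Big\lceil1+\frac{(300\sigma)^2}{KL^2s^2}\Big\rceil .$$

**Algorithm 1: $\mathrm{Track}_s(c,u,v)$.** Here $v$ estimates $G(u)$. Repeat the following three rounds $\lceil8\tau/L\rceil$ times, and return $(u,v)$.

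1. Client 1 forms $S(a)=v+G^1(a)-G^1(u)+2L(a-c)+2\tau(a-u)$. Starting from $a=u$, it takes $q$ steps
$$a'=a-\gamma\hat S(a),\qquad a\leftarrow a-\gamma\hat S(a'),$$
and sends the result $\tilde u$. Each evaluation of $\hat S$ uses one fresh sample for both terms $G^1$.
2. Each client sends $d^k=G^k(\tilde u;\mathcal B^k)-G^k(u;\mathcal B^k)$, using a fresh batch of size $B$. The server sets
$$u^+=\tilde u-\frac1{2\tau}\Big(\frac1K\sum_kd^k-d^1\Big).$$
3. With fresh batches of size $B$, set
$$v\leftarrow\frac1K\sum_k\big[G^k(u^+;\mathcal B^k)+(1-\alpha)(v-G^k(u;\mathcal B^k))\big],\qquad u\leftarrow u^+.$$

**Algorithm 2: FEDA.** Set $s=\epsilon/(180\sqrt\kappa L)$, $s'=s/(9\sqrt\kappa)$ and $T=\lceil\Delta/(5Ls^2)\rceil$.

1. Estimate $G(u_0)$ by $v_0$, using $B_0$ samples per client. Put $c_0=u_0+v_0/(2L)$.
2. For $t=0,\dots,T-1$, set
$$z_{t+1}=z_t+s'\,\mathrm n(x_t-z_t),\qquad w_{t+1}=w_t+s\,\mathrm n(y_t-w_t),$$
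$$(u_{t+1},v_{t+1})=\mathrm{Track}_s(c_{t+1},u_t,v_t).$$
3. Output $z_t$ for a uniformly random $t<T$.

For SC problems with exact gradients, we add momentum in $y$. Keep the same $s$ and $\tau$. Given $z$, let $W(u)=G(u)+2L(x-z,0)$. In a *basic step* from $u$, client 1 uses local extragradient steps to find $\tilde u$ with

$$\|S(\tilde u)\|\le\tfrac\tau4\|\tilde u-u\|,\qquad\text{where }S(a)=W(a)-H(a)+H(u)+2\tau(a-u).$$

This needs only $G(u)$ from the server. The server then sets $u^+=u-W(\tilde u)/(2\tau)$.

**Algorithm 3: AccFEDA.** Start from $z=x_0$ and the pair $(x_0,y_0)$. Run $\lceil16L\Delta/\epsilon^2\rceil$ epochs, and output the center $z$ of a uniformly random epoch. With $N=\lceil50\sqrt\kappa\rceil$, an epoch is:

1. Put $v_0=y_0$. For $j=0,\dots,N-1$:
   - Set $\beta_j=2/(j+4)$ and $y_{\rm in}=(1-\beta_j)y_j+\beta_jv_j$.
   - Take $n=\lceil24\tau/L\rceil$ basic steps from $(x_j,y_{\rm in})$, ending at $(x_{\rm out},y_{\rm out})$.
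   - Let $(x_{j+1},y_{j+1})$ be the average of the $n$ points $\tilde u$, and set $v_{j+1}=v_j+(y_{\rm out}-y_{\rm in})/\beta_j$.
2. Set $z\leftarrow x_N$ and $(x_0,y_0)\leftarrow(x_N,y_N)$.

Every message in these algorithms has $O(d+p)$ entries.

## 5 Convergence Analysis

The proofs of all results are in the Appendix.

### 5.1 Convergence Properties of FEDA

**Theorem 1.** *Under Assumptions 1–5, the output of FEDA satisfies $\mathbb E\|\nabla P(z)\|\le\epsilon$. The number of rounds is*

$$O\Big(\frac{\kappa\Delta}{\epsilon^2}\min\Big\{\Lambda,\ L\log\Big(2+\frac{\sqrt\kappa\,\delta}\epsilon\Big)\Big\}\Big).$$

*The number of stochastic gradients per client is*

$$\tilde O\Big(\frac{\kappa^{3/2}L\Delta\sigma}{K\epsilon^3}+\frac{\kappa\sigma^2}{K\epsilon^2}+\frac{\kappa\Lambda\Delta}{\epsilon^2}\Big),$$

*where $\tilde O$ hides powers of $\log(2+\kappa(\delta+\sigma)/\epsilon)$.*

**Remark 1.** The coupling enters the gradient count only through a term of order $\epsilon^{-2}$. The leading term has linear speedup in $K$. Its exponents agree with the lower bound of [16], although that bound concerns a different oracle class.

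### 5.2 Convergence Properties of AccFEDA

**Theorem 2.** *Suppose in addition that $f(x,\cdot)$ is $\mu$-strongly concave and $\sigma=0$. The output of AccFEDA satisfies $\mathbb E\|\nabla P(z)\|^2\le\epsilon^2$. It uses*

$$O\Big(\frac{\sqrt\kappa\,\Delta}{\epsilon^2}\min\Big\{\Lambda,\ L\log\Big(2+\frac{\sqrt\kappa\,\delta}\epsilon\Big)\Big\}\Big)$$

*rounds, each with $O(\frac\Lambda\tau\log\frac{4\Lambda}\tau)$ local gradient calls.*

**Corollary 1.** *Let $\ell=\log\big(2+\kappa\Lambda(\delta+\sqrt{L\Delta})/(L\epsilon)\big)$. After either algorithm, $O(\kappa\ell^3)$ further rounds produce $x$ with $\mathbb E\|\nabla F(x)\|\le2\epsilon$. Up to logarithms, they use $O\big((\Lambda/\mu)^4\sigma^2/(K\epsilon^2)+\Lambda/\mu\big)$ gradients per client.*

### 5.3 A Matching Lower Bound

An algorithm started at $0$ is *zero-respecting* if every query is supported on coordinates that were nonzero in a gradient returned earlier, either to the same client or to any client in a previous round. Its output must be supported on coordinates discovered in this way. It may be randomized. FEDA and AccFEDA are of this type.

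**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Let $K\ge2$, $\kappa\ge C$ and $C\epsilon\le\min\{\sqrt{L\Delta},\delta/\kappa\}$, where $\delta=\infty$ is allowed. Consider a zero-respecting algorithm, or any deterministic algorithm whose number of oracle calls is bounded independently of the dimension. Suppose that each client makes at most $q\in\mathbb N\cup\{\infty\}$ sequential batches of calls per round, and that there are fewer than*

$$c\,\frac{\sqrt\kappa\,\Delta}{\epsilon^2}\Big(\min\Big\{\Lambda,\ L\log\frac\delta\epsilon\Big\}+\frac\Lambda q\Big)$$

*rounds. Then some $\mu$-strongly concave instance satisfying Assumptions 1–5 with $\sigma=0$ forces $\|\nabla P\|>\epsilon$ and $\|\nabla F\|>\epsilon$ at the output.*

**Remark 2.** In this regime $\log(2+\sqrt\kappa\delta/\epsilon)=\Theta(\log(\delta/\epsilon))$. Theorems 2 and 3 therefore match for $q=\infty$. Compared with $q=1$, local steps save a factor of at least order $\Lambda/(L\log(\delta/\epsilon))$, even when $\delta\gg\epsilon$.

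**Remark 3.** SC instances are PL, so the round bound of Theorem 1 is optimal in $\epsilon$, $\delta$ and $\Lambda$. In $\kappa$, our two bounds for PL problems differ by a factor $\sqrt\kappa$. Linear dependence on $\kappa$ is necessary for sequential deterministic gradient calls [15].

### 5.4 Arbitrarily Heterogeneous Clients

Taking $\delta=\infty$ in Theorem 3 shows that the algorithms covered there need Assumption 4. A setup phase whose cost depends on the dimension avoids this obstruction.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 5 hold and $\sigma=0$. Let $\varrho\in(0,1)$. There is a one-round setup in which each client makes $O(p^{5/2}/\varrho)$ gradient calls and sends one $d\times p$ matrix. With probability at least $1-\varrho$ over this setup, a variant of FEDA attains $\mathbb E\|\nabla P(z)\|\le\epsilon$ in*

$$O\Big(\frac{\kappa L\Delta}{\epsilon^2}\log\frac{2p\kappa L\Delta}{\epsilon^2}\Big)$$

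*further rounds, with messages of $O(d+p)$ entries.*

## 6 Conclusion

With local steps, arbitrarily strong coupling costs only a logarithmic factor in communication. Under bounded gradient heterogeneity that logarithm is necessary for the algorithms of Theorem 3, and we determined the nonconvex-strongly-concave round complexity up to a constant. We have not determined the exact joint dependence on $\kappa$ and the logarithm for PL problems. The lower bound also does not cover randomized algorithms that are not zero-respecting.

## A Appendix

We use two elementary facts. A nonnegative $M$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Mg$. Any four vectors satisfy

$$\|a^+-a^*\|^2=\|a-a^*\|^2+2\langle a^+-a,\,a'-a^*\rangle-\|a-a'\|^2+\|a^+-a'\|^2.\tag{4}$$

### A.1 Separately smooth functions

For $b\in\mathbb R^p$, write $D_b(x,y)=\nabla_xh(x,y+b)-\nabla_xh(x,y)$.

**Lemma 3.** *Let $h$ be separately $M$-smooth and let $m\ge0$ be an integer. Then:*

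- *(a)* $\|D_b(x,y+b')-D_b(x,y)\|\le2\sqrt2\,M\sqrt{\|b\|\|b'\|}$.
- *(b)* $\|D_b(u)-2^{-m}D_{2^mb}(u)\|\le\sqrt2\,mM\|b\|$.
- *(c) If $\|u-u'\|\le2^m\|b\|$, then* $\|D_b(u)-D_b(u')\|\le(5+3m)M\|b\|$.

*Proof.* (a) The vector in question is $\nabla\psi(x)$, where

$$\psi(x)=h(x,y+b+b')-h(x,y+b')-h(x,y+b)+h(x,y).$$

Smoothness in $y$ gives $|\psi|\le M\|b\|\|b'\|$ everywhere. Smoothness in $x$ makes $\psi$ a $4M$-smooth function. For a unit vector $e$ and $t>0$,

$$2t\langle\nabla\psi(x),e\rangle\le\psi(x+te)-\psi(x-te)+4Mt^2\le2M\|b\|\|b'\|+4Mt^2 .$$

Optimizing $t$ gives (a). This is Landau's inequality.

(b) Taking $b'=b$ gives $\|D_{2b}-2D_b\|\le2\sqrt2M\|b\|$. Hence consecutive terms of the sequence $2^{-j}D_{2^jb}(u)$ differ by at most $\sqrt2M\|b\|$.

(c) Put $\bar b=2^mb$. Changing first $x$ and then $y$, part (a) gives $\|D_{\bar b}(u)-D_{\bar b}(u')\|\le(2+2\sqrt2)M\|\bar b\|$. Now apply (b) at $u$ and at $u'$. ∎

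*Proof of Lemma 1.* Let $u'-u=(a,b)$. By Lemma 3(b) with $M=2L$ and Minkowski's inequality,

$$\|\nabla_xh(u')-\nabla_xh(u)\|_2\le2L\|a\|+2\sqrt2Lm\|b\|+2^{1-m}\zeta .$$

The same bound holds for $\nabla_yh$ with $a$ and $b$ exchanged. The full difference is therefore at most $(2+2\sqrt2m)L\|u'-u\|+2\sqrt2\,\zeta2^{-m}$. ∎

**Lemma 4.** *Let $h$ be separately $M$-smooth, $0<r\le R$, and $\ell=\log_2(2pR/r)$. There is a matrix $A$, depending linearly on $h$, such that $\tilde h=h-\langle x,Ay\rangle$ satisfies*

$$\|\nabla\tilde h(u)-\nabla\tilde h(u')\|\le CM\ell\,(\|u-u'\|+r)$$

*on the ball of radius $R$ about $u_0$. With $2pN$ gradient calls one can compute $\hat A$ such that $\mathbb E\|\hat A-A\|^2\le9M^2p^{3/2}/N$.*

*Proof.* Translate so that $u_0=0$. Let $\rho=4pR$, let $\vartheta$ be uniform on $[0,\rho]^p$, and let $\vartheta^j$ be $\vartheta$ with its $j$-th entry set to zero. The map $\Phi(y)=\mathbb E\nabla_xh(0,y+\vartheta)$ is $C^1$, with

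$$\partial_j\Phi(y)=\rho^{-1}\,\mathbb E\,D_{\rho e_j}(0,y+\vartheta^j).\tag{5}$$

Put $A=\Phi'(0)$. Applying Lemma 3(a) to each column gives $\|\Phi'(y)-A\|\le3M\sqrt{p\|y\|/\rho}\le3M$ for $\|y\|\le4R$. Integration yields $\|\mathbb ED_b(0,\vartheta)-Ab\|\le3M\|b\|$ for $\|b\|\le4R$. By Lemma 3(c),

$$\|D_b(u)-Ab\|\le CM\ell\|b\|\qquad(\|u\|\le4R,\ \ r\le\|b\|\le4R).$$

A vector shorter than $r$ is a sum of two vectors with lengths in $[r,2r]$. Therefore

$$\|D_b(u)-Ab\|\le CM\ell(\|b\|+r)\qquad(\|u\|\le3R,\ \ \|b\|\le4R).\tag{6}$$

This bounds the variation of $\nabla_x\tilde h$ in $y$.

For the other mixed block, take $\|x\|,\|x'\|,\|y\|\le R$ and $a=x'-x\ne0$. The function $\psi=\tilde h(x',\cdot)-\tilde h(x,\cdot)$ is $2M$-smooth. Integrating (6) from $x$ to $x'$ gives $|\psi(y+b)-\psi(y)|\le CM\ell(\|a\|+r)\|a\|$ whenever $\|b\|=\|a\|$. Hence $\|\nabla\psi(y)\|\le CM\ell(\|a\|+r)+M\|a\|$. The two diagonal blocks are $M$-Lipschitz, which proves the first claim.

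Finally, estimate each column in (5) at $y=0$ by $N$ independent samples. By Lemma 3(a), every sample is within $3Mp^{1/4}$ of the fixed vector $\rho^{-1}D_{\rho e_j}(0)$. Summing the variances of the columns proves the second claim. ∎

### A.2 Proof of Lemma 2

The operator $G+2L\,\mathrm{Id}$ is $L$-strongly monotone and maps $J(c)$ to $2Lc$. Writing $dc=c-c'$ and $dJ=J(c)-J(c')$, we get $2\langle dc,dJ\rangle\ge\|dJ\|^2$. Thus $\|dJ\|\le2\|dc\|$ and $\|dc-dJ\|\le\|dc\|$.

With $J(c')=(X',Y')$, the saddle inequalities give

$$(\phi_{c'}-\phi_c)(X',Y)\le E(c')-E(c)\le(\phi_{c'}-\phi_c)(X,Y').$$

Expanding both sides proves the formula for $\nabla E$. The bound $\|dc-dJ\|\le\|dc\|$ then shows that $E$ is $2L$-smooth. The same argument without $y$ applies to $P$.

Clearly $E\le P$. Since $\nabla_yf(X,Y)=2L(Y-w)=\nabla_wE$, the PL condition gives

$$\Gamma\le F(X)-f(X,Y)+L\|Y-w\|^2\le\Big(\frac1{2\mu}+\frac1{4L}\Big)\|\nabla_wE\|^2\le\frac1\mu\|\nabla_wE\|^2 .$$

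The last two claims hold because $\Gamma\ge0$ is $4L$-smooth in $z$ and $2L$-smooth in $w$. ∎

### A.3 Tracking the saddle point

**Lemma 5.** *In step 1 of Algorithm 1, let $a^*$ be the zero of $S$ and let $Z=\|u-a^*\|+s$. Conditionally on the past, $\mathbb E\|\tilde u-a^*\|^2\le\omega^2Z^2$.*

*Proof.* The operator $S$ is $2\tau$-strongly monotone and $7\Lambda$-Lipschitz. By (3), the noise in an evaluation at $a$ has variance at most $2\nu^2(\|a-a^*\|^2+Z^2)$.

Consider one step from $a$ to $a^+$, with noises $e_1,e_2$. Then

$$\|a^+-a'\|^2\le3\gamma^2\big(49\Lambda^2\|a-a'\|^2+\|e_1\|^2+\|e_2\|^2\big).$$

Since $e_2$ is centered given $a'$, identity (4) yields

$$\begin{aligned}\mathbb E\|a^+-a^*\|^2\le{}&(1+6\gamma^2\nu^2)\|a-a^*\|^2-(4\gamma\tau-6\gamma^2\nu^2)\,\mathbb E\|a'-a^*\|^2\\&-\tfrac12\mathbb E\|a-a'\|^2+12\gamma^2\nu^2Z^2 .\end{aligned}$$

We have $6\gamma^2\nu^2\le\gamma\tau/2$ and $3\gamma\tau\le1/2$. The two negative terms thus sum to at most $-\frac32\gamma\tau\|a-a^*\|^2$, and

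$$\mathbb E\|a^+-a^*\|^2\le(1-\gamma\tau)\|a-a^*\|^2+12\gamma^2\nu^2Z^2 .$$

After $q$ steps the error is at most $(e^{-q\gamma\tau}+12\gamma\nu^2/\tau)Z^2\le\omega^2Z^2$. ∎

**Lemma 6.** *For any $s>0$, suppose that the input of $\mathrm{Track}_s$ satisfies*

$$\|u-J(c)\|_2\le4s,\qquad\|v-G(u)\|_2\le Ls/300 .\tag{7}$$

*Then (7) holds after every iteration, and the output satisfies $\|u-J(c)\|_2\le s$.*

*Proof.* Put $u^*=J(c)$, $\theta=L/\tau\le1/2$ and $W_c=G+2L(\cdot-c)$. Note that $Ls/300=\tau\omega s$ and $\omega\le1/600$.

*The exact step.* Let $S_0$ be $S$ with $v$ replaced by $G(u)$, and let $\hat u$ be its zero. Define

$$\hat u^+=\hat u-\frac{H(\hat u)-H(u)}{2\tau}=u-\frac{W_c(\hat u)}{2\tau}.$$

By (4), (2) and the $L$-strong monotonicity of $W_c$,

$$\begin{aligned}\|\hat u^+-u^*\|^2&\le\|u-u^*\|^2-\theta\|\hat u-u^*\|^2-\tfrac12\|u-\hat u\|^2+\tfrac12\omega^2s^2\\&\le(1-\theta/2)\|u-u^*\|^2+\omega^2s^2.\end{aligned}\tag{8}$$

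Also $S_0(u^*)=H(u)-H(u^*)+2\tau(u^*-u)$. Strong monotonicity of $S_0$ and (2) give

$$\|\hat u-u^*\|\le\tfrac32\|u-u^*\|+\omega s/2.\tag{9}$$

*The errors.* By (7), $\|a^*-\hat u\|_2\le\omega s/2$. With (9), this gives $\|a^*-u\|_2\le(10+\omega)s$. Lemma 5 then implies

$$\|\tilde u-\hat u\|_2\le13\omega s,\qquad\|\tilde u-u\|_2\le11s .$$

By (3), the noise in each $d^k$ has $\|\cdot\|_2$-norm at most $12\nu s/\sqrt B\le12\tau\omega s$. Using (2) for the pair $(\tilde u,\hat u)$, we obtain $\|u^+-\hat u^+\|_2\le(13+7+12)\omega s$. Since $33\omega\le\theta/8$, (8) gives

$$\|u^+-u^*\|_2-\tfrac s2\le(1-\tfrac\theta4)\big(\|u-u^*\|_2-\tfrac s2\big).$$

This preserves the first half of (7). After $\lceil8/\theta\rceil$ iterations, the distance is at most $(\frac12+\frac72e^{-2})s<s$.

*The estimator.* We have $\|u^+-u\|_2\le8s$. The new error is $(1-\alpha)(v-G(u))$ plus an average of $KB$ conditionally independent centered terms of the form $\alpha N^k(u^+)+(1-\alpha)(N^k(u^+)-N^k(u))$. Hence

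$$\|v^+-G(u^+)\|_2^2\le(1-\alpha)\Big(\frac{Ls}{300}\Big)^2+\frac{2\alpha^2\sigma^2+162\nu^2s^2}{KB}.$$

The last numerator is at most $164\,\alpha\nu s(\sigma+\nu s)$. By the choice of $B$, the last fraction is at most $\alpha(Ls/300)^2$. ∎

### A.4 Proof of Theorem 1

Since $W_{c_0}(u_0)=G(u_0)-v_0$, we have $\|u_0-J(c_0)\|_2\le s/300$. An outer step moves $c$ by at most $1.01s$, and hence moves $J(c)$ by less than $3s$. By induction, Lemma 6 gives $\|u_t-J(c_t)\|_2\le s$ for all $t$.

Let $V=2P-E=P+\Gamma$. This function is $6L$-smooth and bounded below by $F^*$. At $c_t$, put

$$e_t=2L\|u_t-J(c_t)\|,\qquad D_t=\|\nabla P-\nabla_zE\|\le3\sqrt\kappa\,\|\nabla_wE\| .$$

The vectors $2L(z_t-x_t)$ and $2L(y_t-w_t)$ are within $e_t$ of $\nabla_zE$ and $\nabla_wE$. We use $\langle g,\mathrm n(\hat g)\rangle\ge\|g\|-2\|g-\hat g\|$ and $\nabla_zV=\nabla P+(\nabla P-\nabla_zE)$ to get

$$\begin{aligned}V(c_{t+1})-V(c_t)&\le-s'\big(\|\nabla P(z_t)\|-3D_t-2e_t\big)-s\big(\|\nabla_wE\|-2e_t\big)+4Ls^2\\&\le-s'\|\nabla P(z_t)\|+3se_t+4Ls^2 .\end{aligned}$$

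Therefore

$$\mathbb EV(c_{t+1})\le\mathbb EV(c_t)-s'\,\mathbb E\|\nabla P(z_t)\|+10Ls^2.\tag{10}$$

At the start, $P(z_0)\le F(x_0)+L\|x_0-z_0\|^2$, and

$$E(c_0)\ge\min_x\phi_{c_0}(x,y_0)\ge\phi_{c_0}(u_0)-\frac{\|v_0-G(u_0)\|^2}{2L}.$$

It follows that

$$V(c_0)\le2F(x_0)-f(u_0)+\frac{\|v_0\|^2}{4L}+\frac{\|v_0-G(u_0)\|^2}{2L},$$

so $\mathbb EV(c_0)-F^*\le\Delta+Ls^2\le2\Delta$. Summing (10) gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla P(z_t)\|\le\frac{20Ls^2}{s'}=\epsilon .$$

There are $O(T\tau/L)=O(\kappa\tau\Delta/\epsilon^2)$ tracking iterations. Each uses three rounds and $O(B+q)$ calls per client, where $B=\tilde O(1+\sqrt\kappa\sigma/(K\epsilon))$ and $q=\tilde O(\Lambda/\tau)$. Adding $B_0$ gives the stated count. ∎

### A.5 Proof of Theorem 2

Fix the center $z$ and let $\varphi(x,y)=f(x,y)+L\|x-z\|^2$. Let $\Psi(y)=\min_x\varphi(x,y)$, attained at $X(y)$. The function $\Psi$ is $\mu$-strongly concave, and its maximum $\Psi(y^*)$ equals $P(z)$. Define

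$$\mathcal G(x,y)=P(z)-\Psi(y)+\tfrac L4\|x-X(y)\|^2,\qquad\mathcal G_j=\mathcal G(x_j,y_j).$$

*Basic steps.* The operator $S$ is $\tau$-strongly monotone and $7\Lambda$-Lipschitz. As in Lemma 5, an exact extragradient step of size $1/(20\Lambda)$ contracts the squared distance to its zero by $1-\tau/(20\Lambda)$. Reducing that distance by the factor $\tau/(60\Lambda)$ ensures the stopping rule. This gives the local cost.

Since $2\tau(\tilde u-u^+)=S(\tilde u)+H(\tilde u)-H(u)$, (2) gives $\|u^+-\tilde u\|\le\frac58\|\tilde u-u\|+\frac12\omega s$. By (4), for every $u'$,

$$\langle W(\tilde u),\tilde u-u'\rangle\le\tau\big(\|u-u'\|^2-\|u^+-u'\|^2\big)+e,\qquad e=\tfrac12\tau\omega^2s^2 .$$

Average over the $n$ steps and put $\eta=\tau/n\le L/24$. Strong convexity in $x$ and concavity in $y$ yield

$$\begin{aligned}&\varphi(x_{j+1},y')-\varphi(x',y_{j+1})+\tfrac L2\|x_{j+1}-x'\|^2\\&\qquad\le\eta\big(\|x_j-x'\|^2+\|y_{\rm in}-y'\|^2-\|y_{\rm out}-y'\|^2\big)+e.\end{aligned}\tag{11}$$

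*One epoch.* Take $x'=X(y_{j+1})$ and $y'=(1-\beta_j)y_j+\beta_jy^*$. Then

$$\varphi(x_{j+1},y')\ge(1-\beta_j)\big[\Psi(y_j)+\tfrac L2\|x_{j+1}-X(y_j)\|^2\big]+\beta_jP(z),$$

$$\eta\|x_j-x'\|^2\le\tfrac L8\big(\|x_j-X(y_j)\|^2+\|X(y_j)-x_{j+1}\|^2+\|x_{j+1}-x'\|^2\big).$$

Since $\beta_j\le1/2$, (11) becomes

$$\mathcal G_{j+1}+\eta\beta_j^2\|v_{j+1}-y^*\|^2\le(1-\beta_j)\mathcal G_j+\eta\beta_j^2\|v_j-y^*\|^2+e .$$

Divide by $\beta_j^2$ and sum, using $(1-\beta_j)/\beta_j^2\le1/\beta_{j-1}^2$ and $\|y_0-y^*\|^2\le2\mathcal G_0/\mu$. We obtain

$$\mathcal G_N\le\frac{9\kappa}{N^2}\mathcal G_0+Ne\le\frac{\mathcal G_0}{240}+\frac{\epsilon^2}{180^2L}.\tag{12}$$

*Moving the center.* Write $\hat x=\hat x(z)$. We have $\frac L2\|\hat x-X(y)\|^2\le\varphi(\hat x,y)-\Psi(y)\le P(z)-\Psi(y)$. By Cauchy–Schwarz,

$$L\|x-\hat x\|^2\le6\,\mathcal G(x,y).\tag{13}$$

Put $D=L\|z-\hat x\|^2=\|\nabla P(z)\|^2/(4L)$. For $z^+=x_N$,

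$$P(z^+)\le F(\hat x)+L\|\hat x-x_N\|^2\le P(z)-D+6\mathcal G_N .$$

As a function of $z$, $P-\Psi(y)$ is nonnegative and $4L$-smooth, and $X(y)$ is $2$-Lipschitz. Thus $\sqrt{\mathcal G}$ is $\sqrt{3L}$-Lipschitz in $z$. The next epoch therefore starts with

$$\mathcal G_0^+\le2\mathcal G_N+6L\|z^+-z\|^2\le74\,\mathcal G_N+12D .$$

By (12), the potential $U=P-F^*+\mathcal G_0/24$ satisfies

$$U^+\le U-\frac D2+\frac{10\epsilon^2}{180^2L}.$$

Initially $P\le F(x_0)$ and $\mathcal G_0\le F(x_0)-f(u_0)+\|\nabla_xf(u_0)\|^2/L$, so $U\le\Delta$. Summing over the epochs gives $\mathbb E\|\nabla P(z)\|^2\le\epsilon^2/2+80\epsilon^2/180^2\le\epsilon^2$. It also gives $U\le2\Delta$ throughout. Each epoch takes $O(Nn)=O(\sqrt\kappa\,\tau/L)$ rounds. ∎

### A.6 Proof of Corollary 1

At the chosen output $z$, we have points $w,u$ with

$$\mathbb E\Gamma(z,w)=O(\Delta),\qquad\|u-J(z,w)\|_2=O\big(\sqrt{\Delta/L}\big).\tag{14}$$

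For FEDA this follows from (10) and Lemma 6. For AccFEDA, take the initial pair $u=(x,y)$ of the epoch and $w=y$. Then $\Gamma\le\mathcal G_0\le48\Delta$, because $E(z,y)\ge\Psi(y)$. The distance bound follows from (13) and Lemma 2.

Freeze $z$ and put $s_1=\epsilon\mu/(10\sqrt\kappa\Lambda^2)$. Apply Lemma 6 at scales that decrease by a factor of four, refreshing $v$ with a batch of size $B_0$ at each scale. In $O(\ell^2)$ rounds this gives $\|u-J(z,w)\|_2\le s_1$.

Now set $w\leftarrow y$, which is an inexact ascent step of size $1/(2L)$ on $E$. By Lemma 2,

$$\mathbb E\Gamma^+\le\Big(1-\frac1{4\kappa}\Big)\mathbb E\Gamma+Ls_1^2,\qquad\|y-w\|_2\le s_1+\sqrt{\mathbb E\Gamma/L}.$$

Hence (14) continues to hold, with uniform constants. After $O(\kappa\ell)$ repetitions, $\mathbb E\Gamma\le5\kappa Ls_1^2$. One more tracking phase gives

$$\|x-\hat x(z)\|_2\le s_1+\sqrt{2\,\mathbb E\Gamma/L}\le5\sqrt\kappa\,s_1 .$$

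Since $F$ is $2\Lambda^2/\mu$-smooth, $\mathbb E\|\nabla F(x)\|\le\mathbb E\|\nabla P(z)\|+\epsilon$. Up to logarithms, each repetition uses $O(\sigma^2/(KL^2s_1^2)+\Lambda/L)$ calls per client. ∎

### A.7 Proof of Theorem 3

Symbols introduced in this subsection are local to it. The instance is a sequence of scalar switches joined by long bilinear chains. A logarithmic cutoff keeps the heterogeneity bounded. Gates ensure that only one chain is forced at any approximate stationary point, so the cutoff radius need not grow with the number of chains.

**Construction.** Fix $\bar\mu\in(0,1]$ and integers $n,T\ge1$. Put $\lambda=n\sqrt{\bar\mu}$ and $r=\bar\mu^{-1/2}$. For $i\le T$, the minimization variables are $a_i$ and $b^i=(b^i_0,\dots,b^i_n)$. The maximization variables are $y^i=(y^i_1,\dots,y^i_n)$. Set $a_0=1$ and $\rho=\|(b,y)\|$.

Let $m_0=m_n=n^{-1/2}$, and let $m_j=1$ otherwise. Define $(Db)^i_j=m_{j-1}b^i_{j-1}-m_jb^i_j$. Split $\lambda\langle y,Db\rangle$ into

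$$\Pi_1=\lambda\sum_{i,j}m_{j-1}b^i_{j-1}y^i_j,\qquad\Pi_2=-\lambda\sum_{i,j}m_jy^i_jb^i_j .$$

Each form has norm at most $\lambda$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let

$$\chi=\chi_0\big(\Theta^{-1}\ln(\rho/2r)\big),\qquad\Theta=C_1(1+\lambda).$$

Then $\|\nabla\chi\|\le C/(\Theta\rho)$ and $\|\nabla^2\chi\|\le C/(\Theta\rho^2)$. For a large absolute constant $C_1$ and $l=1,2$, the product rule gives

$$\|\nabla^2(\chi\Pi_l)-\chi\nabla^2\Pi_l\|\le\tfrac18\,\mathbf 1\{\rho\ge2r\},\qquad\|\nabla(\chi\Pi_l)\|\le Cre^{C\lambda}.\tag{15}$$

The diagonal blocks of $\nabla^2\Pi_l$ vanish. Put

$$Q_0=\tfrac12\|b\|^2-\tfrac{\bar\mu}2\|y\|^2-\tfrac14(\rho-r)_+^2,\qquad Q=Q_0+\chi(\Pi_1+\Pi_2).$$

The Hessian of $(\rho-r)_+^2$ lies between $0$ and $2I$, and is at least $I$ where $\rho\ge2r$. By (15), $Q$ is $\frac14$-strongly convex in $b$ and $\bar\mu$-strongly concave in $y$.

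Next fix the following scalar functions:

- $\psi(0)=0$ and $\psi'(t)=-\min\{|t|,\frac14,(1-t)_+\}$.
- $\mathrm{on}:\mathbb R\to[0,1]$ is smooth, equal to $0$ for $t\le\frac14$ and to $1$ for $t\ge\frac34$. Put $\mathrm{off}=1-\mathrm{on}$.
- $\varsigma$ is smooth, with $\varsigma(t)=t$ on $[-1,1]$, $|\varsigma|\le2$, $0\le\varsigma'\le1$ and bounded $\varsigma''$.

Define

$$\mathcal I=\sum_{i=1}^T\Big[\mathrm{on}(a_{i-1})\,\mathrm{off}(a_i)\Big(\varsigma(b^i_0)+\tfrac1{20}\varsigma(a_i)\varsigma(b^i_n)\Big)+\mathrm{off}(a_{i-1})\,\mathrm{on}(a_i)\,\varsigma(a_{i-1})\Big].$$

Each variable occurs in at most two summands. The partial derivatives and the Hessian norm of $\mathcal I$ are therefore bounded by an absolute constant. Fix an absolute $\beta\in(0,\frac14]$ with $\beta|\partial_{a_i}\mathcal I|\le\frac18$.

Divide the clients into two groups of sizes $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. A client $k$ in group $l$ receives

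$$\bar f^k=\sum_i\psi(a_i)-\beta\mathcal I+Q_0+\frac K{K_l}\,\chi\Pi_l .$$

The average is $\bar\mu$-strongly concave in $y$. Its primal function is

$$\bar F=\sum_i\psi(a_i)-\beta\mathcal I+\bar Q(b),\qquad\bar Q=\max_yQ\ge0 .$$

Since $K/K_l\le3$, there is an absolute $L_0\ge6$ such that each $\bar f^k$ is separately $L_0/2$-smooth and jointly $(L_0/2+3\lambda)$-smooth. The heterogeneity is at most $Cre^{C\lambda}$. At the origin, $y=0$ is optimal, the global gradient has norm $\beta$, and $\bar F(0)-\inf\bar F\le CT$. Thus Assumption 5 holds with gap $CT$.

**Lemma 7.** *Let $M=I+n^2D^\top D$. If $\nabla\bar Q(b)=g$ and $\|g\|\le1$, then $b=M^{-1}g$. The entry of $M^{-1}$ joining $b^i_0$ and $b^i_n$ is at least $1/23$.*

*Proof.* Put $b'=M^{-1}g$ and $y'=\lambda Db'/\bar\mu$. Then $\|b'\|^2+\bar\mu\|y'\|^2=g^\top M^{-1}g\le1$, so $\rho\le r$ at this point. There $Q$ has the gradient of the uncut quadratic, namely $(g,0)$. Hence $\nabla\bar Q(b')=g$, and strong convexity gives $b=b'$.

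For the second claim, solve $Mb=e_0$ in one block and put $t_j=\sqrt n\,m_jb_j$. The vector $t$ minimizes

$$\tfrac12\Big[t_0^2+t_n^2+\tfrac1n\sum_{0<j<n}t_j^2+n\sum_{j=1}^n(t_{j-1}-t_j)^2\Big]-t_0 .$$

Its optimality conditions are

$$n(t_{j-1}-t_j)=t_n+\tfrac1n\sum_{l=j}^{n-1}t_l\quad(1\le j\le n),\qquad t_0+t_n+\tfrac1n\sum_{0<l<n}t_l=1 .$$

The first equations make every $t_j$ a positive multiple of $t_n$, and the last gives $t_n>0$. It follows that $t_j\le t_{j-1}\le(1+2/n)t_j$. Hence $1\le3t_0\le3e^2t_n$, and $b_n=t_n>1/23$. ∎

**Lemma 8.** *Let $c_0=\beta^2/1000$. If $a_T\le3/4$, then $\|\nabla\bar F(a,b)\|>c_0$.*

*Proof.* Suppose that $\|\nabla\bar F\|\le c_0$. Then $|\psi'(a_i)|\le\frac18+c_0<\frac14$. So every switch is either *low*, meaning $|a_i|<\frac14$, or *high*, meaning $a_i>\frac34$. All gates are locally constant.

If $a_i$ is low and $a_{i+1}$ is high, then $\partial_{a_i}\bar F\le-\beta(1-\frac1{10})$, which is impossible. Since $a_0$ is high and $a_T$ is low, there is an index $i$ such that exactly $a_0,\dots,a_{i-1}$ are high. Therefore

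$$\nabla\bar Q(b)=\beta\varsigma'(b^i_0)e^i_0+\tfrac\beta{20}a_i\varsigma'(b^i_n)e^i_n+\nabla_b\bar F .$$

The right side has norm at most one. Lemma 7 gives $\|b\|\le1$, so both values of $\varsigma'$ equal one. Using $\|M^{-1}\|\le1$,

$$b^i_n\ge\frac\beta{23}-\frac\beta{80}-c_0\ge\frac\beta{40}.$$

But then $\partial_{a_i}\bar F=\psi'(a_i)-\frac\beta{20}b^i_n\le-\beta^2/800$, a contradiction. ∎

**Discovery of coordinates.** Order the coordinates as

$$b^1_0,\ y^1_1,\ b^1_1,\ \dots,\ y^1_n,\ b^1_n,\ a_1,\ b^2_0,\ \dots,\ a_T .$$

The $2nT$ monomials of $\Pi_1+\Pi_2$, which we call *links*, join adjacent coordinates. They belong alternately to the two groups. Let link $t$ join positions $\pi_t$ and $\pi_t+1$.

Suppose that a point is supported on the first $\pi_t$ coordinates. Then $\nabla\bar f^k$ is supported on the first $\pi_t+1$ coordinates. It is supported on the first $\pi_t$ if client $k$ does not hold link $t$.

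To verify this, note that radial factors and $\psi$ create no new support. If link $t$ lies in chain $i$, then $a_i=b^i_n=0$. The product $\varsigma(a_i)\varsigma(b^i_n)$ then has zero gradient, the gates are constant near $a_i=0$, and all later summands of $\mathcal I$ vanish locally. Only link $t$ can create a new coordinate.

Assume that only the first $\pi_t$ coordinates are available at the start of round $t$. The clients without link $t$ stay within them. The other clients do not hold link $t+1$, so they stay within the first $\pi_{t+1}$. By induction, a zero-respecting algorithm with fewer than $2nT$ rounds outputs $a_T=0$.

If instead every client holds the average $\bar f$, each sequential batch crosses at most one link. Fewer than $2nT/q$ rounds then leave $a_T=0$.

**Scaling.** Set $\bar\mu=L_0/\kappa$, $h=L_0\epsilon/(c_0L)$, and

$$f^k(u)=\frac{Lh^2}{L_0}\,\bar f^k(u/h).$$

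These functions are separately $L$-smooth, and their average is $\mu$-strongly concave. Gradients are multiplied by $\epsilon/c_0$. Assumption 5 holds with $T=\lfloor c_1L\Delta/\epsilon^2\rfloor\ge1$, for a small absolute $c_1$.

If $a_T=0$, Lemma 8 gives $\|\nabla F\|>\epsilon$. It also gives $\|\nabla P\|>\epsilon$. Otherwise $\hat x$ would satisfy $\|\nabla F(\hat x)\|\le\epsilon$ and have last switch at most $\epsilon/(2L)<3h/4$.

The joint smoothness is at most $\Lambda$ if $\lambda\le\Lambda/L$. The heterogeneity is at most $C_2\sqrt\kappa\,\epsilon\,e^{C_2\lambda}$ for an absolute $C_2$. Choose

$$\lambda_*=\min\Big\{\frac\Lambda L,\ \frac{\ln(\delta/\epsilon)}{2C_2}\Big\}\ge1,\qquad n=\big\lfloor\lambda_*/\sqrt{\bar\mu}\big\rfloor .$$

The heterogeneity is then at most $C_2\sqrt{\kappa\epsilon\delta}\le\delta$, and $2nT=\Omega(\sqrt\kappa\,\lambda_*L\Delta/\epsilon^2)$. This gives the first term of the bound. For the second, take identical clients and $\lambda_*=\Lambda/L$. The larger of the two terms is at least half their sum.

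**Deterministic algorithms.** We use the resisting oracle of [27]. For matrices $U,V$ with orthonormal columns, replace $f^k$ by

$$f^k(U^\top x,V^\top y)-\tfrac\mu2\|(I-VV^\top)y\|^2 .$$

This preserves all assumptions, and the new primal function and envelope are $F(U^\top x)$ and $P(U^\top x)$.

Before round $t$, the columns for the first $\pi_t$ coordinates are fixed. First simulate the clients without link $t$, treating all later coordinates of their queries as zero. By the support property, their answers involve only fixed columns. Then fix the columns up to $\pi_{t+1}$ orthogonally to all queries so far, and simulate the other group in the same way.

At the end, choose the remaining columns orthogonally to all queries and to the output. This is possible in a sufficiently large dimension. All answers are consistent, and the output has $a_T=0$. For identical clients, fix the columns up to the next link before answering each batch. ∎

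### A.8 Proof of Theorem 4

Take $s$ and $T$ as in FEDA. Put $R=(4T+8)s$ and $r=s^2/(C'pR)$, where $C'$ is a large absolute constant.

Each client computes the estimate $\hat A^k$ of Lemma 4 for $f^k$, with $N=\lceil36p^{3/2}/\varrho\rceil$. The server gives client 1 the matrix $\hat A=\frac1K\sum_k\hat A^k-\hat A^1$.

Let $A$ be the matrix of Lemma 4 for $f-f^1$. By linearity, $\mathbb E\|\hat A-A\|^2\le\varrho L^2$. Hence $\|\hat A-A\|\le L$ with probability at least $1-\varrho$, and we condition on this event.

Run FEDA with the surrogate $\tilde f^1=f^1+\langle x,\hat Ay\rangle$ in the definition of $S$ and in the subtracted term $d^1$. All averages still use the original functions. The surrogate is separately $L$-smooth. It is jointly $4\Lambda$-smooth, because $A$ is the Jacobian of a $2\Lambda$-Lipschitz map.

By Lemma 4, on the ball of radius $R$ about $u_0$, the new difference $H$ satisfies

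$$\|H(u)-H(u')\|\le\tau(\|u-u'\|+r),\qquad\tau=CL\log_2(2pR/r)=O(L\log(2pT)).$$

For large $C'$ we have $\tau r\le Ls/300$. Thus (2) holds on this ball. Use this $\tau$, and replace $\Lambda$ by $\max\{4\Lambda,\tau\}$ in the local step size.

Assumption 4 entered Theorem 1 only through (2), so it remains to check where (2) is applied. With exact gradients, the bounds of Lemma 6 are deterministic and $J(c_0)=u_0$. Hence $\|J(c_t)-u_0\|\le4Ts$.

In a tracking iteration, $\|u-u^*\|\le4s$, so (2) applies to $(u,u^*)$. Inequality (9) then gives $\|\hat u-u^*\|\le7s$, and Lemma 5 gives $\|\tilde u-u^*\|\le8s$. The two remaining pairs, $(u,\hat u)$ and $(\tilde u,\hat u)$, therefore also lie in the ball. The proof of Theorem 1 now applies and gives $O(\kappa\tau\Delta/\epsilon^2)$ rounds. ∎
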